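\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{When reputation can be laundered in unreliable MANETs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reputation rules for mobile ad hoc networks (MANETs) often approve of a node that drops the packet of a bad node. Selfish nodes can then launder their reputations by dropping each other's packets. In this paper, we determine exactly how often unconditional droppers can appear good to the nodes that serve them. We assume public binary reputations, the simple standing rule with updating error $\mu$, and channel losses that affect only payoffs. The contacts may have any topology, volume and time dependence, provided that they do not react to reputations. If each link has equal request rates in its two directions, the droppers appear good at most half of the time in the long run. If the two rates may differ by a bounded factor, this barrier survives up to a sharp threshold, and we give the exact worst case beyond it. With any fixed imbalance allowed between droppers, the worst case is $1-\Theta(\mu\ln(1/\mu))$ as $\mu\to0$, so very accurate reputations can be laundered almost completely. For discriminators and droppers under stochastic link rewiring, we further prove that faster rewiring never hurts the droppers. We also derive the sharp benefit-to-cost ratio above which a small share of droppers loses in a large network, however long their mutual links last.
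\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{acket} forwarding in a mobile ad hoc network (MANET) costs the relay energy and benefits somebody else. Indirect reciprocity supplies the missing incentive: nodes carry reputations, and service is refused to those whose reputation is bad \cite{Nowak}. A node must not be blamed for such a refusal, and the successful assessment rules all recognize some form of justified defection \cite{Leading}. However, a relay that drops everything also performs a justified defection whenever it meets a bad provider. Its reputation therefore depends on whom it meets.

Most analytical results on this dependence assume random mixing. Ohtsuki et al. \cite{Narrow} studied the stability of cooperation when reputations are assigned with errors. Morsky et al. \cite{Morsky} proved that reputations converge in infinite well-mixed populations, and named finite networks as a direction for further work. Masuda \cite{Masuda} and Kessinger et al. \cite{Kessinger} treated populations made of large well-mixed groups, the former including invasion by whole groups. On networks, Sasaki et al. \cite{Sasaki} compared assessment rules by simulation on ring lattices, and Fu et al. \cite{Fu} simulated reputation-based partner choice. For games without reputation, analytical theories are available for rewired links \cite{Pacheco,Wu} and for one-way interactions \cite{Su}. In the MANET literature, Mundinger and Le Boudec \cite{Mundinger} found a phase transition in the influence of nodes that submit false reports.

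Closest to this paper, Tang, Li and Li \cite{Tang} combined the simple standing rule with the linking dynamics of \cite{Wu}. Their model has three strategies, and hence six link-breaking probabilities. Only five of them enter the transformed payoff matrix. The sixth, $k_{33}$, belongs to links between two droppers, on which both payoffs are zero. But these are the links on which droppers regain a good reputation. The effect is invisible in \cite{Tang}, because the reputations are computed for random mixing and then carried over to the network. This leads to a natural question: \emph{over all patterns of contact and mobility, how good can a group of nodes that never forward anything appear to the rest of the network?}

In this work, we answer the question exactly for public reputations and for contacts that do not react to reputations. As in \cite{Tang}, each reputation update is wrong with probability $\mu$, and channel loss affects only the payoffs. Nobody lies or changes identity. The answer is governed by the imbalance between the two directions of a link, which we bound by a factor $\kappa$ between two droppers and by a factor $\lambda$ between a dropper and a forwarder. The volume of traffic is unrestricted. To our knowledge, no earlier result determines the worst-case reputation of defectors over all networks, even static ones.

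The main contributions are the following.
\begin{itemize}
\item For balanced links ($\kappa=\lambda=1$), we prove that the random-mixing formula of \cite{Tang}, evaluated at the droppers' share of internal traffic, is the exact long-run worst case over all time-varying networks. It never exceeds $1/2$.
\item We find the exact worst case for all $\mu$, $\kappa$ and $\lambda$. It equals $1/2$ if and only if
\[
\lambda\sqrt{\kappa}\le\frac{\sqrt{1-\mu}+\sqrt{\mu}}{\sqrt{1-\mu}-\sqrt{\mu}} .
\]
For fixed $\kappa>1$ it tends to $1$ as $\mu\to0$, and we obtain the sharp rate. In contrast, reducing $\mu$ always lowers the benefit-to-cost threshold under random mixing.
\item For discriminators and droppers under the rewiring rule of \cite{Tang}, we prove that the droppers' stationary advantage is nondecreasing in the rewiring speed. In large networks, we obtain the sharp threshold for an invasion barrier that is uniform in $k_{33}$.
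\end{itemize}

Several tools come from elsewhere. The droppers' reputations form a noisy version of the antivoter model \cite{Matloff}. Bounded imbalance is the type-symmetry condition of consensus theory \cite{Hendrickx}. Bounding a time average through an auxiliary function is a standard method \cite{Willems,Tobasco}, and the monotonicity in the rewiring speed is a comparison argument in the manner of \cite{Peskun}. The main new step is the construction of an auxiliary function that is sharp for all networks at once, together with the networks that match it.

The paper proceeds as follows. Section II sets up the model. Section III proves the results, first for arbitrary contacts and then for the rewired system. Section IV evaluates them numerically, and Section V discusses their scope.

\section{Modeling reputation on a mobile network}
\subsection{Game model of packet forwarding}
We use the game of \cite{Tang}. A provider sends a request to a relay, which either forwards ($F$) or drops ($D$) the packet. Forwarding costs the relay $c>0$ and gives the provider the expected benefit $\hat b=b(1-p_e)$, where $p_e$ is the channel loss probability. A dropped request costs nothing.

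Every node has a public reputation, good ($G$) or bad ($B$). After each request the relay is reassessed by the simple standing rule: it is labeled $B$ if it dropped the packet of a good provider, and $G$ otherwise. The label is then reversed with probability $\mu\in(0,1/2)$, independently each time. We write $q=1-2\mu$.

Strategy $FF$ always forwards, the discriminating strategy $FD$ forwards only for good providers, and $DD$ always drops. We call the $DD$ nodes \emph{droppers}, and the other nodes \emph{forwarders}. Under random mixing with a share $y$ of droppers, a dropper is good with probability \cite[Lemma 1]{Tang}
\begin{equation}\label{eq:mf}
\bar R(y)=(1-\mu)\Big[1-\frac{q}{1+qy}\Big]=\frac12-\frac{q^2(1-y)}{2(1+qy)} .
\end{equation}

\subsection{How is laundering measured?}
\textbf{Definition 1}:
A \emph{contact network} consists of a finite set $\cD$ of droppers, a finite set $\cF$ of forwarders, and locally bounded measurable rates $w_{ij}(t)\ge0$, with $w_{ii}=0$. Relay $i$ receives requests from provider $j$ as a Poisson process of rate $w_{ij}(t)$, independently for different ordered pairs. Initially each forwarder is good with probability $1-\mu$, and the droppers' reputations are arbitrary. For $\kappa,\lambda\ge1$, the network is \emph{$(\kappa,\lambda)$-balanced} if at all times\\
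\textit{(I)} $w_{ij}\le\kappa w_{ji}$ whenever $i$ and $j$ are both droppers;\\
\textit{(II)} $w_{ij}\le\lambda w_{ji}$ whenever exactly one of $i,j$ is a dropper.
\smallbreak

The equal sharing of roles in \cite{Tang} corresponds to $\kappa=\lambda=1$. The rates may depend on the strategies, and may be planned jointly by the droppers. Random mobility that is independent of the requests and reputations is covered by conditioning on it.

Let $r_i(t)$ be the probability that node $i$ is good at time $t$.

\textbf{Definition 2}:
The \emph{apparent reputation} of the droppers up to time $T$ is
\begin{equation}\label{eq:RT}
R_T=\frac1{E_T}\int_0^T\sum_{i\in\cD,\,j\in\cF}w_{ji}(t)\,r_i(t)\,dt ,
\end{equation}
where $E_T=\int_0^T\sum_{i\in\cD,j\in\cF}w_{ji}\,dt$ is the expected number of requests from droppers to forwarders. The \emph{worst-case reputation} $R^*=R^*(\mu,\kappa,\lambda)$ is the supremum of $\limsup_{T\to\infty}R_T$ over all $(\kappa,\lambda)$-balanced networks with $E_T\to\infty$.
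\smallbreak

When the forwarders play $FD$, the expected number of these requests that are served is $R_TE_T$. Stability of $FD$ against $DD$ is decided in \cite{Tang} by comparing what the two strategies earn in a meeting with an $FD$ node. We make the same comparison with the worst-case reputation.

\textbf{Definition 3}:
Strategy $FD$ is \emph{laundering-proof} if $(1-\mu)(\hat b-c)>\hat bR^*$.

\section{Reputation laundering in unreliable MANETs}
Put $s_i=2r_i-1\in[-1,1]$. The next lemma describes the reputation dynamics and gives the inequality behind our upper bounds.

\begin{lemma}\label{lem:dyn}
In every contact network, $s_j(t)=q$ for $j\in\cF$, and for $i\in\cD$ and almost every $t$,
\begin{equation}\label{eq:ode}
-\dot s_i=\sum_{j\in\cD}w_{ij}(s_i+qs_j)+\sum_{j\in\cF}w_{ij}(s_i+q^2).
\end{equation}
For every continuous $\phi:[-1,1]\to\mathbb R$,
\begin{multline}\label{eq:diss}
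\int_0^T\Big[\sum_{i,j\in\cD}w_{ij}\phi(s_i)(s_i+qs_j)\\
+\sum_{i\in\cD,\,j\in\cF}w_{ij}\phi(s_i)(s_i+q^2)\Big]dt\le2|\cD|\max|\phi| .
\end{multline}
If the rates are constant and every dropper receives requests, then \eqref{eq:ode} has a unique equilibrium, which attracts all solutions.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix B.
\end{IEEEproof}

\subsection{Laundering over balanced links}
Let $I_T=\int_0^T\sum_{i,j\in\cD}w_{ij}\,dt$. Then $y_T=I_T/(I_T+E_T)$ is the share of the droppers' requests that go to other droppers.

\begin{theorem}\label{th:bal}
In every $(1,1)$-balanced network with $E_T>0$,
\begin{equation}\label{eq:bal}
R_T\le\bar R(y_T)+\frac{3|\cD|}{q^2E_T}.
\end{equation}
For every $y\in[0,1)$, some such network has $y_T=y$ and $R_T\to\bar R(y)$. In particular, $R^*(\mu,1,1)=1/2$.
\end{theorem}

\begin{IEEEproof}
Fix $T$, and put
\[
a=1-2\bar R(y_T)=\frac{q^2E_T}{E_T+(1+q)I_T}\in(0,1).
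\]
We apply \eqref{eq:diss} with $\phi(s)=s+2a$, so that $|\phi|\le3$. For two droppers, the average of $\phi(s_i)(s_i+qs_j)$ and $\phi(s_j)(s_j+qs_i)$ is
\[
\frac{(s_i+a)^2+(s_j+a)^2}{2}+q(s_i+a)(s_j+a)-(1+q)a^2,
\]
which is at least $-(1+q)a^2$. Also,
\[
\phi(s)(s+q^2)=(s+a)^2+q^2s+2aq^2-a^2 .
\]
Since $w_{ij}=w_{ji}$, the left side of \eqref{eq:diss} is at least
\begin{multline*}
q^2E_T(2R_T-1+2a)-a^2[E_T+(1+q)I_T]\\=q^2E_T(2R_T-1+a).
\end{multline*}
The right side is at most $6|\cD|$, which gives \eqref{eq:bal}.

For sharpness, join two droppers to each other at rate $y$, and each of them to a forwarder at rate $1-y$. The equilibrium of \eqref{eq:ode} has $s_i=-q^2(1-y)/(1+qy)$ for both droppers, so $R_T\to\bar R(y)$. Finally, $\bar R(y)$ increases to $1/2$ as $y\to1$.
\end{IEEEproof}

\begin{remark}
\textit{(I)} The bound does not hold node by node. Let dropper $1$ deal mostly with forwarders, and let dropper $2$ deal only with dropper $1$. For small $\mu$, the first is nearly always bad and the second nearly always good. Theorem \ref{th:bal} shows that no schedule of balanced contacts turns this into an average above $1/2$ at the forwarders.

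\textit{(II)} The barrier has a counterpart when lost packets are mistaken for dropped ones. Suppose that forwarding is observed as dropping with probability $p\in(0,1)$, and that $w_{ij}=w_{ji}$ for all pairs. If $E_T\to\infty$, then
\[
\liminf_{T\to\infty}\frac1{E_T}\int_0^T\!\!\sum_{i\in\cD,j\in\cF}\!\!w_{ij}(r_j-r_i)\,dt\ge\varrho:=\frac{q(1-p)}{2(1+qp)} .
\]
Indeed, now $\dot r_i=\sum_jw_{ij}(1-\mu-r_i-\beta_ir_j)$, with $\beta_i=q$ on $\cD$ and $\beta_i=qp$ on $\cF$. Put $\epsilon_i=r_i-(1-\mu)/(1+\beta_i)$. The bounded function $W=\sum_i\epsilon_i^2/(2\beta_i)$ satisfies
\begin{align*}
\dot W={}&-\sum_{i,j}w_{ij}\big(\epsilon_i^2/\beta_i+\epsilon_i\epsilon_j\big)\\
&+\varrho\sum_{i\in\cD,j\in\cF}w_{ij}(r_j-r_i-\varrho).
\end{align*}
The first sum is nonnegative because $w$ is symmetric and $\beta_i<1$. Integration gives the claim.
\end{remark}

\subsection{Laundering over unbalanced links}
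Real traffic is seldom equal in the two directions. To describe the effect of imbalance, define
\begin{equation}\label{eq:g}
g(z)=\kappa\,\frac{q-z}{1-qz},\qquad0\le z\le q .
\end{equation}
For an odd integer $n\ge1$ and $0<z<q$, put $Z=z^n$, $K=\lambda^2g(z)^n$, and
\begin{equation}\label{eq:m}
m(n,z)=\frac{(\sqrt{KZ}-1)_+}{\sqrt K+\sqrt Z},
\end{equation}
where $v_+=\max\{v,0\}$. Note that $m(n,z)<\sqrt Z<1$.

\begin{theorem}\label{th:main}
Let $0<\mu<1/2$ and $\kappa,\lambda\ge1$.\\
\textit{(I)} The worst-case reputation is
\begin{equation}\label{eq:main}
R^*=\frac12+\frac{q^2}{2}\sup_{n\text{ odd},\ 0<z<q}m(n,z)^2 .
\end{equation}
The value is unchanged if only networks with constant rates are allowed.\\
\textit{(II)} $R^*=1/2$ if and only if
\begin{equation}\label{eq:thr}
\kappa\lambda^2\le\kappa^*(\mu):=\Big(\frac{\sqrt{1-\mu}+\sqrt\mu}{\sqrt{1-\mu}-\sqrt\mu}\Big)^2 .
\end{equation}
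If \eqref{eq:thr} fails, two droppers and one forwarder suffice for a long-run apparent reputation above $1/2$.
\end{theorem}

\begin{IEEEproof}
\textit{(I)} We start with an algebraic fact. Given $n$ and $z$, write $m=m(n,z)$, and for $0<u<1$ let
\[
V(u)=\frac{K(1-u)Zu-(1+Zu)u}{K(1-u)+1+Zu}.
\]
Then
\begin{equation}\label{eq:V}
V(u)\le m^2 .
\end{equation}
If $KZ\le1$, this holds because $V(u)\le0$. If $KZ>1$, then \eqref{eq:m} gives $KZ-1+m^2(K-Z)=2m\sqrt Z(1+K)$, and therefore
\begin{multline*}
(u+m^2)(1+Zu)-K(1-u)(Zu-m^2)\\=(1+K)(\sqrt Zu-m)^2 .
\end{multline*}
This proves \eqref{eq:V}, with equality at $u=m/\sqrt Z\in(0,1)$.

\textit{Step 1: Extremal networks.}
Theorem \ref{th:bal} gives $R^*\ge1/2$ with constant rates. Suppose now that $m>0$, and put $u=m/\sqrt Z$ and $g=g(z)$. We build a \emph{ladder} from droppers $0,1,\dots,n$ and one forwarder $o$. For $0\le k<n$, let
\begin{gather*}
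w_{k,k+1}=\frac{(1-u)(1+Zu)}{u(1-qz)}\Big(\frac gz\Big)^k,\\
w_{k+1,k}=\kappa\,w_{k,k+1}.
\end{gather*}
The two ends are attached to the forwarder by
\begin{align*}
w_{0o}&=1+Zu, & w_{o0}&=w_{0o}/\lambda,\\
w_{no}&=g^n(1-u), & w_{on}&=\lambda w_{no},
\end{align*}
and all other rates are zero. This network is $(\kappa,\lambda)$-balanced.

We claim that its equilibrium is $s_k=-q^2u(-z)^k$. Put $J=q^2(1-u)(1+Zu)$. In the right side of \eqref{eq:ode}, the link $\{k,k+1\}$ contributes $-J(-g)^k$ at node $k$ and $J(-g)^{k+1}$ at node $k+1$. These terms cancel at every interior node. The forwarder contributes $J$ at node $0$ and $Jg^n$ at node $n$, which cancels the two remaining terms because $n$ is odd. By Lemma \ref{lem:dyn},
\[
2R_T-1\to\frac{w_{o0}s_0+w_{on}s_n}{w_{o0}+w_{on}}=q^2V(u)=q^2m^2 .
\]
Thus $R^*$ is at least the right side of \eqref{eq:main}.

\textit{Step 2: An auxiliary function.}
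Fix any $\sigma>q^2\sup m^2$; in particular $\sigma>0$. For $0\le v\le1$, define
\begin{gather*}
\psi_0(v)=\lambda\,\frac{(v-\sigma)_+}{v+q^2},\\
\psi_n(v)=\max_{z_1,\dots,z_n\in[0,q]}g(z_1)\cdots g(z_n)\,\psi_0(vz_1\cdots z_n).
\end{gather*}
Each $\psi_n$ is continuous and nonnegative, and vanishes for $v\le\sigma$. It vanishes identically once $q^n\le\sigma$. Hence
\[
\phi(v)=\max_{n\ge0\text{ even}}\psi_n(v),\qquad\phi(-v)=-\max_{n\text{ odd}}\psi_n(v)
\]
defines a continuous function on $[-1,1]$, with $\phi(0)=0$ and $s\phi(s)\ge0$. Since $\psi_{n+1}(v)\ge g(z)\psi_n(zv)$, we have
\begin{equation}\label{eq:bell}
|\phi(s)|\ge g(z)\,|\phi(-zs)|\qquad(|s|\le1,\ 0\le z\le q).
\end{equation}

\textit{Step 3: Links between droppers.}
We show that, for $i,j\in\cD$,
\begin{equation}\label{eq:int}
w_{ij}\phi(s_i)(s_i+qs_j)+w_{ji}\phi(s_j)(s_j+qs_i)\ge0 .
\end{equation}
If $s_is_j\ge0$, both terms are nonnegative. Otherwise, label the nodes so that $s_j=-zs_i$ with $0<z\le1$. The left side becomes
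\[
|s_i|\big[w_{ij}|\phi(s_i)|(1-qz)-w_{ji}|\phi(s_j)|(q-z)\big].
\]
For $z\ge q$ it is clearly nonnegative. For $z<q$ it is nonnegative by \eqref{eq:bell} and $w_{ji}\le\kappa w_{ij}$.

\textit{Step 4: Links to forwarders.}
We show that
\begin{equation}\label{eq:ext}
\ell\,\phi(s)(s+q^2)\ge s-\sigma\qquad(|s|\le1,\ 1/\lambda\le\ell\le\lambda).
\end{equation}
For $s\ge0$ this follows from $\phi\ge\psi_0$. If $s\le-q^2$, or if $s<0$ and $\phi(s)=0$, the left side is nonnegative and the right side is negative.

It remains to treat $s=-q^2u$ with $0<u<1$ and $\phi(s)<0$. The maximum defining $|\phi(s)|$ is then attained at an odd $n$ and at points $z_1,\dots,z_n\in(0,q)$. Let $z$ be their geometric mean. The derivative of $\ln g(z)$ with respect to $\ln z$ is
\[
-\frac{(1-q^2)z}{(q-z)(1-qz)},
\]
which decreases in $z$. So $g(z_1)\cdots g(z_n)\le g(z)^n$ by Jensen's inequality. With $K$ and $Z$ belonging to this pair $(n,z)$, we obtain
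\[
\ell\,|\phi(s)|(s+q^2)\le\frac{K(1-u)(q^2Zu-\sigma)}{1+Zu}\le q^2u+\sigma .
\]
The last inequality is a rearrangement of $q^2V(u)\le\sigma$, which holds by \eqref{eq:V}. This proves \eqref{eq:ext}.

\textit{Step 5: The upper bound.}
Insert \eqref{eq:int} into \eqref{eq:diss}, and use \eqref{eq:ext} with $\ell=w_{ij}/w_{ji}$ on each active link between a dropper $i$ and a forwarder $j$. This gives
\begin{equation}\label{eq:fin}
E_T(2R_T-1-\sigma)\le2|\cD|\max|\phi| .
\end{equation}
Letting $T\to\infty$ and then $\sigma\downarrow q^2\sup m^2$ proves \eqref{eq:main}.

\textit{(II)} Let $z_*=(\kappa^*)^{-1/2}$. Then $q=2z_*/(1+z_*^2)$, so $0<z_*<q$ and
\[
z_*^2(1-qz)-z(q-z)=(z-z_*)^2 .
\]
Hence the maximum of $zg(z)$ is $\kappa/\kappa^*$, and the maximum of $KZ$ for given $n$ is $\lambda^2(\kappa/\kappa^*)^n$. If \eqref{eq:thr} holds, then $\kappa\le\kappa^*$, so this is at most $1$ for every $n$ and all $m(n,z)$ vanish. If \eqref{eq:thr} fails, then $m(1,z_*)>0$, and the ladder with $n=1$ exceeds $1/2$.
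\end{IEEEproof}

\begin{remark}
\textit{(I)} The reputations along a ladder alternate around $1/2$. Each link shrinks the deviation from $1/2$ by the factor $z$, but multiplies by $g(z)$ the amount of outside traffic that can be compensated. A ladder pays off when the second effect outweighs the first.

\textit{(II)} The function $\phi$ depends only on $\mu,\kappa,\lambda$ and $\sigma$. Thus \eqref{eq:fin} is a finite-time bound, which becomes effective after a bounded number of outside requests per dropper, whatever the size of the network.
\end{remark}

Since $\kappa^*(\mu)=1+4\sqrt\mu+O(\mu)$, an accurate reputation system tolerates very little imbalance. The next theorem describes the transition and the behavior beyond it.

\begin{theorem}\label{th:small}
Fix $\lambda\ge1$, and let $\mu\to0$.\\
\textit{(I)} If $(\ln\kappa)^2/(16\mu)\to\gamma\in(0,\infty)$, then $R^*\to\frac12+\frac12M(\gamma)^2$, where
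\[
M(\gamma)=\max_{0\le\tau\le1}\frac{\lambda\tau-\tau^\gamma}{\lambda+\tau^{\gamma+1}} .
\]
\textit{(II)} If $\kappa>1$ is fixed, then
\[
1-R^*\sim\frac{2\mu\ln(1/\mu)}{C_\kappa},\qquad C_\kappa=\max_{\zeta>1}\frac1\zeta\ln\frac{\kappa(\zeta-1)}{\zeta+1}>0 .
\]
Ladders with $O(\ln(1/\mu))$ droppers achieve this asymptotic rate.
\end{theorem}

\begin{IEEEproof}
Write $q=e^{-\theta}$, so that $\theta\sim2\mu$, and $z=e^{-\xi}$ with $\xi>\theta$. Put $\eta=\xi^{-1}\ln g(z)$ and $\tau=z^{n/2}$. Then \eqref{eq:m} becomes
\begin{equation}\label{eq:meta}
m(n,z)=\frac{(\lambda\tau-\tau^\eta)_+}{\lambda+\tau^{\eta+1}},
\end{equation}
which is nondecreasing in $\eta$ for fixed $\tau\in(0,1)$. Moreover, $g(z)=\kappa\sinh\frac{\xi-\theta}2\big/\sinh\frac{\xi+\theta}2$. Since $\coth v\ge1/v$,
\begin{equation}\label{eq:coth}
\ln\frac{\kappa}{g(z)}=\int_{(\xi-\theta)/2}^{(\xi+\theta)/2}\coth v\,dv\ge\ln\frac{\xi+\theta}{\xi-\theta}\ge\frac{2\theta}\xi .
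\end{equation}
The two sides of the first inequality have ratio tending to $1$ when $\xi\to0$. The same holds for the second when $\theta/\xi\to0$.

\textit{(I)} By \eqref{eq:coth}, for every $\xi$,
\[
\eta\le\frac{\ln\kappa}\xi-\frac{2\theta}{\xi^2}\le\frac{(\ln\kappa)^2}{8\theta},
\]
and the last expression tends to $\gamma$. The right side of \eqref{eq:meta} is jointly continuous on $\tau\in[0,1]$, $\eta>0$. Hence $\limsup\sup m\le M(\gamma)$. Conversely, take $\xi=4\theta/\ln\kappa$, which is of order $\sqrt\theta$. Then $\eta\to\gamma$, and the points $z^{n/2}$ with $n$ odd become dense in $[0,1]$. So $\sup m\to M(\gamma)$, and \eqref{eq:main} gives the claim.

\textit{(II)} Now put $\gamma=C_\kappa/\theta\to\infty$. The first inequality in \eqref{eq:coth} gives $\eta\le\gamma$ for every $\xi$, so $m\le(\tau-\tau^\gamma/\lambda)_+$. This bound is largest at $\tau=(\lambda/\gamma)^{1/(\gamma-1)}$. Therefore
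\[
\sup m\le(\lambda/\gamma)^{1/(\gamma-1)}=1-(1+o(1))\frac{\ln\gamma}\gamma .
\]
Conversely, take $\xi=\zeta\theta$, where $\zeta$ attains $C_\kappa$. Then $\eta\sim\gamma$. Let $n$ be the least odd integer with $\tau\le\eta^{-1/\eta}$. Then $n=O(\ln\gamma)$, $\tau\ge z\eta^{-1/\eta}$ and $\tau^\eta\le1/\eta$. By \eqref{eq:meta},
\[
m\ge\tau-2\tau^\eta=1-(1+o(1))\frac{\ln\gamma}\gamma .
\]
Since $1-q^2=O(1/\gamma)$, Eq. \eqref{eq:main} yields $1-R^*\sim\gamma^{-1}\ln\gamma$, as required.
\end{IEEEproof}

\begin{corollary}\label{cor:bc}
Strategy $FD$ is laundering-proof if and only if
\[
\frac{b(1-p_e)}c>\frac{1-\mu}{1-\mu-R^*}.
\]
Under \eqref{eq:thr}, the right side equals $1+\frac1{1-2\mu}$. For fixed $\kappa>1$ and $\lambda$, it is asymptotic to $C_\kappa/(2\mu\ln(1/\mu))$ as $\mu\to0$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:main}, $R^*\le(1+q^2)/2<1-\mu$. Rearrange Definition 3, and apply Theorems \ref{th:main} and \ref{th:small}.
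\end{IEEEproof}

\begin{remark}
Under random mixing, the threshold for $b(1-p_e)/c$ is $1/(1-2\mu)$ \cite[Theorem 1]{Tang}. As long as \eqref{eq:thr} holds, protection against every contact pattern raises it by exactly one. For fixed $\kappa>1$, the threshold diverges both as $\mu\to0$ and as $\mu\to1/2$. A designer who wants to keep it low must therefore retain some noise.
\end{remark}

\subsection{Cooperation enforcement in the rewired system}
We return to the structured system of \cite{Tang}, and now let reputations be earned on the network itself. There are $n_2\ge1$ nodes playing $FD$ and $n_3\ge1$ droppers, with $N=n_2+n_3$. They occupy a simple graph $\Gamma$ with $H=LN/2$ links, where $1\le H<\binom N2$. Each link carries requests at rate $1$ in each direction.

Each link is also inspected at rate $\nu>0$. It then breaks with probability $k_{22}$, $k_{23}$ or $k_{33}\in(0,1]$, according as it has zero, one or two droppers as endpoints. After a break, a uniformly chosen endpoint connects to a uniformly chosen non-neighbor, possibly its former partner.

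Strategies change slowly, so we evaluate payoffs in the joint stationary state of the graph and the reputations. Let $R$ be the stationary fraction of requests from droppers to $FD$ nodes that are served. Let $p_{22}$ and $p_{23}$ be the probabilities that a given $FD$--$FD$ pair and a given $FD$--$DD$ pair are linked. The payoffs per unit time of an $FD$ node and of a dropper are denoted by $f_2$ and $f_3$.

For a dropper $i$, let $h_i(\Gamma)$ and $d_i(\Gamma)$ count its $FD$ neighbors and its $DD$ neighbors. Put $y=\mathbb E\,d_i/\mathbb E(d_i+h_i)$.

\begin{theorem}\label{th:speed}
The quantities $y$, $p_{22}$ and $p_{23}$ do not depend on $\nu$. Both $R$ and $f_3-f_2$ are nondecreasing in $\nu$, and $R\to\bar R(y)<1/2$ as $\nu\to\infty$.
\end{theorem}

\begin{IEEEproof}
Write $k(e)$ for the breaking probability of a pair $e$. A link $ij$ is replaced by an absent link $il$ at rate $\nu k(ij)/[2(N-\deg i)]$, and this move preserves the degree of $i$. Hence the graph process is reversible with respect to
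\begin{equation}\label{eq:pi}
\pi(\Gamma)\propto\prod_{e\in\Gamma}1/k(e).
\end{equation}
It is irreducible, being an exclusion process on the connected line graph of the complete graph. This proves the first assertion. Eq. \eqref{eq:pi} is the graph-level form of the link distribution in \cite{Wu}.

Let $\nu Q$ be the generator of the graph process. On functions $v=(v_i(\Gamma))_{i\in\cD}$, use the inner product $\langle v,v'\rangle=\mathbb E_\pi\sum_iv_iv'_i$, and define
\[
(Av)_i=h_iv_i+\sum_{j\in\cD:\ ij\in\Gamma}(v_i+qv_j).
\]
Both $-Q$ and $A$ are self-adjoint and nonnegative, and
\begin{equation}\label{eq:coer}
\langle v,Av\rangle\ge\mathbb E_\pi\sum_i(h_i+2\mu d_i)v_i^2 .
\end{equation}
If $\langle v,(A-\nu Q)v\rangle=0$, then $v$ does not depend on $\Gamma$, and \eqref{eq:coer} forces $v=0$. So $A-\nu Q$ is positive definite.

Let $s_i(\Gamma)=2\Pr(i\text{ is good}\mid\Gamma)-1$. The reputation of an $FD$ node is determined by its last updating error, so $s_j=q$ for such a node. For the droppers, stationarity and reversibility give $(A-\nu Q)s=-q^2h$. Since $2R-1=\langle h,s\rangle/\langle h,1\rangle$, we obtain
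\begin{equation}\label{eq:var}
1-2R=\frac{q^2}{\langle h,1\rangle}\max_v\big\{2\langle h,v\rangle-\langle v,(A-\nu Q)v\rangle\big\}.
\end{equation}
The maximum is nonincreasing in $\nu$. As $\nu\to\infty$, the maximizers stay bounded and their limit points lie in the kernel of $Q$. Thus the maximum tends to the maximum over those $v$ that do not depend on $\Gamma$. By concavity and the symmetry among droppers, the latter is attained at a constant $v$. Its value is
\[
\frac{\langle h,1\rangle^2}{\langle1,A1\rangle}=\langle h,1\rangle\frac{1-y}{1+qy},
\]
so $R\to\bar R(y)$. Finally, summing payoffs over links gives
\begin{equation}\label{eq:f}
\begin{aligned}
f_2&=(1-\mu)(\hat b-c)(n_2-1)p_{22}-cRn_3p_{23},\\
f_3&=\hat bRn_2p_{23},
\end{aligned}
\end{equation}
and $f_3-f_2$ increases with $R$.
\end{IEEEproof}

We can now settle the role of $k_{33}$. Define
\begin{equation}\label{eq:Delta}
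\Delta=2(1-\mu)k_{23}(\hat b-c)-k_{22}\hat b .
\end{equation}

\begin{theorem}\label{th:ss}
Fix $\mu$, $\hat b$, $c$, $L$, $k_{22}$ and $k_{23}$.\\
\textit{(I)} Let $\Delta>0$ and $0<\varepsilon<\Delta/(\Delta+k_{22}c)$. For all large $N$, we have $f_2>f_3$ for every $1\le n_3\le\varepsilon N$, every $\nu$ and every $k_{33}$.\\
\textit{(II)} Let $\Delta<0$. There is a number $n_3$, independent of $N$, with the following property. For each large $N$, if $k_{33}$ is small enough, then $f_3>f_2$ for every $\nu$.
\end{theorem}

\begin{IEEEproof}
Choose one $FD$--$FD$ pair and one $FD$--$DD$ pair. Let $S_l$ be the elementary symmetric polynomial of degree $l$ in the weights $1/k(e)$ of all other pairs. By \eqref{eq:pi},
\begin{equation}\label{eq:ratio}
\frac{p_{22}}{p_{23}}=\frac{k_{23}+\delta}{k_{22}+\delta},\qquad\delta=\frac{S_{H-2}}{S_{H-1}} .
\end{equation}
All weights are at least $1$, so $(H-1)S_{H-1}\ge\big(\binom N2-H\big)S_{H-2}$. Thus $\delta=O(1/N)$, uniformly in $k_{33}$ and $n_3$. When $n_3/N$ is bounded away from $1$, Eq. \eqref{eq:f} gives
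\begin{multline}\label{eq:diff}
\frac{2k_{22}(f_2-f_3)}{n_2p_{23}}=\Delta+k_{22}\hat b(1-2R)\\
-2k_{22}cR\,\frac{n_3}{n_2}+O(1/N),
\end{multline}
uniformly in $\nu$, $k_{33}$ and $n_3$.

\textit{(I)} By Theorem \ref{th:speed}, $R<1/2$. So the right side of \eqref{eq:diff} is at least $\Delta-k_{22}c\varepsilon/(1-\varepsilon)+O(1/N)$, which is positive for large $N$.

\textit{(II)} Fix $n_3\ge2$, and take $N$ so large that $n_2\ge N/2$ and $H>\binom{n_3}2+2$. In \eqref{eq:var}, discard the term in $Q$, apply \eqref{eq:coer}, and maximize pointwise. With $0/0=0$, this gives for every $\nu$
\begin{equation}\label{eq:low}
1-2R\le\frac1{\mathbb E\,h_i}\,\mathbb E\,\frac{h_i^2}{h_i+2\mu d_i}.
\end{equation}
Condition on one given link from $i$ to an $FD$ node. The other links still have a law of the form \eqref{eq:pi}, so \eqref{eq:ratio} holds for them with some $\delta\ge0$. Each $FD$--$FD$ pair is linked with probability at most $H/\binom{n_2}2$. Hence each further $FD$--$DD$ pair is linked with probability at most $H/\big(k_{23}\binom{n_2}2\big)$. It follows that
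\[
\mathbb E\,h_i^2\le(1+2L/k_{23})\,\mathbb E\,h_i .
\]
As $k_{33}\to0$, the law \eqref{eq:pi} concentrates on graphs in which the droppers form a clique, so that $d_i=n_3-1$. Meanwhile $\mathbb E\,h_i$ has a positive limit. By \eqref{eq:low},
\[
\limsup_{k_{33}\to0}\ \sup_\nu\,(1-2R)\le\frac{1+2L/k_{23}}{2\mu(n_3-1)} .
\]
Choose $n_3$ so that $k_{22}\hat b$ times this bound is less than $|\Delta|/2$. Then \eqref{eq:diff} is negative for large $N$ and small $k_{33}$.
\end{IEEEproof}

\begin{remark}
\textit{(I)} When $2(1-\mu)k_{23}>k_{22}$, the condition $\Delta>0$ reads
\[
\frac{b(1-p_e)}c>\frac{k_{23}}{k_{23}-k_{22}/(2-2\mu)} .
\]
A single dropper has $R=2\mu(1-\mu)$. By \eqref{eq:diff}, it already loses in a large network when $b(1-p_e)/c>k_{23}/(k_{23}-2\mu k_{22})$. Between these two thresholds, one dropper loses, while a group of bounded size with sufficiently durable links wins.

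\textit{(II)} The lower bound on $b(1-p_e)/c$ stated in \cite[Theorem 2(II)]{Tang} is $k_{23}/(k_{23}-k_{22})$, which corresponds to giving droppers the reputation $1-\mu$. For $k_{23}>k_{22}$ it implies $\Delta>0$, so it remains sufficient against droppers, but it is not sharp. In particular, it is infinite at $k_{22}=k_{23}$, where the sharp threshold is $1+1/(1-2\mu)$.
\end{remark}

\section{Numerical Results}
\subsection{A smallest laundering network}
All values in this section come from the formulas above, without simulation. Take $\mu=0.1$, so that $q=0.8$ and $\kappa^*=4$. Let $\kappa=9$ and $\lambda=1$. After a change of time scale, the ladder with $n=1$ and $z=1/2$ has
\begin{gather*}
w_{0o}=w_{o0}=1,\qquad w_{1o}=w_{o1}=3,\\
w_{01}=5,\qquad w_{10}=45 .
\end{gather*}
Substitution in \eqref{eq:ode} confirms the equilibrium $r_0=0.42$, $r_1=0.54$. The apparent reputation is $(0.42+3\times0.54)/4=0.51$. The barrier is broken although both links of the forwarder are perfectly balanced.

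\subsection{Effect of the updating error}
Table \ref{tab:num} fixes $\kappa=2$ and $\lambda=1$. Its first row is exact by Theorem \ref{th:main}(II). The other rows use the ladders $(n,z)=(11,0.88)$, $(23,0.988)$ and $(35,0.9988)$, and so give lower bounds. As $\mu$ decreases, the random-mixing threshold falls toward $1$, whereas the laundering-proof threshold exceeds $40$ in the last row.

\begin{table}[h]
\centering
\caption{Worst-case reputation and thresholds for $b(1-p_e)/c$}
\label{tab:num}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\mu$ & $\kappa^*$ & $R^*$ & Random mixing & Corollary \ref{cor:bc}\\
\hline
$0.1$ & $4$ & $0.5$ & $1.25$ & $2.25$\\
\hline
$0.01$ & $1.497$ & $\ge0.557$ & $1.02$ & $\ge2.28$\\
\hline
$0.001$ & $1.135$ & $\ge0.853$ & $1.002$ & $\ge6.8$\\
\hline
$0.0001$ & $1.041$ & $\ge0.975$ & $1.0002$ & $\ge40$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
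We have determined the best reputation that unconditional droppers can present to forwarders under simple standing, over all contact patterns of bounded imbalance that do not react to reputations. With balanced links, no topology or mobility improves on the random-mixing formula. With unbalanced links, the barrier of $1/2$ holds exactly up to $\kappa\lambda^2=\kappa^*(\mu)$, and static ladders are extremal beyond that point. In the rewired system, the lifetime of links between droppers can decide which strategy earns more, although these links carry no payoff.

Lemma \ref{lem:dyn} uses only two properties of the rule: before the error, a forwarder is labeled good, and a dropper receives the label opposite to its provider's. With $FD$ forwarders, the theorems therefore also hold for stern judging, and for the other leading-eight norms \cite{Leading} in which a bad relay becomes good by dropping a bad provider's packet.

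The results suggest three defenses. A protocol may enforce balance on every link, or it may retain enough noise to satisfy \eqref{eq:thr}. It may also forbid a bad relay to regain its reputation by dropping. In that case $\dot r_i\le\mu(1-2r_i)\sum_jw_{ij}$ for each dropper, so the bound $r_i\le1/2$ is preserved for arbitrary rates.

The worst case does not charge for traffic among droppers, and the extremal ladders can use a great deal of it. We have not determined the optimum for unbalanced links when this traffic is limited. Nor does the analysis cover private reputations, contacts chosen in response to reputations, or colluders who sometimes forward packets.

\section*{Appendix}

\subsection*{A. Notations}
\begin{table}[h!]
\centering
\caption{Main symbols}
\begin{tabular}{|c|c|}
\hline
Symbol & Meaning\\
\hline
$\hat b$, $c$ & expected benefit $b(1-p_e)$ and cost of forwarding\\
\hline
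$\mu$, $q$ & updating error, and $q=1-2\mu$\\
\hline
$\cD$, $\cF$ & sets of droppers and forwarders\\
\hline
$w_{ij}$ & rate of requests from provider $j$ to relay $i$\\
\hline
$\kappa$, $\lambda$ & imbalance bounds inside $\cD$ and between $\cD$ and $\cF$\\
\hline
$r_i$, $s_i$ & probability that $i$ is good, and $s_i=2r_i-1$\\
\hline
$R_T$, $R^*$ & apparent and worst-case reputation\\
\hline
$\bar R(y)$ & reputation of a dropper under random mixing\\
\hline
$\nu$, $L$ & rewiring speed and average degree\\
\hline
$k_{22},k_{23},k_{33}$ & link-breaking probabilities\\
\hline
\end{tabular}
\end{table}

\subsection*{B. Proof of Lemma \ref{lem:dyn}}
Let $\chi_i=1$ if node $i$ is good and $\chi_i=-1$ otherwise, so that $s_i=\mathbb E\chi_i$. Suppose that $i$ receives a request from $j$. The intended new value of $\chi_i$ is $1$ if $i$ is a forwarder, and $-\chi_j$ if $i$ is a dropper. The updating error multiplies its conditional mean by $q$. Since the rates do not depend on the reputations, the forward equation gives, for almost every $t$,
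\[
\dot s_i=\begin{cases}
\sum_jw_{ij}(q-s_i), & i\in\cF,\\
-\sum_jw_{ij}(s_i+qs_j), & i\in\cD .
\end{cases}
\]
Forwarders start at $s_i=q$ and therefore stay there, which proves \eqref{eq:ode}.

Let $\Phi$ be a primitive of $\phi$. By \eqref{eq:ode}, the left side of \eqref{eq:diss} equals $\sum_{i\in\cD}[\Phi(s_i(0))-\Phi(s_i(T))]$. Each term is at most $2\max|\phi|$.

Finally, for constant rates, \eqref{eq:ode} has the form $\dot s=-Ps-v$. If every dropper receives requests, then $P$ has a positive diagonal and is strictly diagonally dominant, because $q<1$. By Gershgorin's theorem its eigenvalues have positive real parts. Hence the equilibrium is unique and attracts every solution. \hfill$\blacksquare$

\end{document}
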